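\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{\bf Lower Bounds for Multi-Domain Sampling With Applications to Mixtures of Two Normal Distributions}
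\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-domain sampler of Zhou (2011) cuts a multimodal distribution by domain of attraction and by density level, reweights the pieces to equal mass, and jumps between modes with one normal proposal per mode. We show that the reweighting can create a barrier that these jumps cannot cross. Our targets are well-separated mixtures of two normal distributions in $\R^m$. One component is spherical. The other is narrower, taller and anisotropic, with a principal axis through both means. The reweighted distribution has three phases, although the target has two modes. If the $L$ density intervals extend across an explicit level, the sampler with ideal weights has spectral gap $O(Le^{-cm})$, for all fixed jump covariances and all random-walk proposals. At one value of the separation this holds for every choice of intervals. Without the weights, the same sampler has a gap bounded below uniformly in $m$. We also construct bimodal targets on which every algorithm, adaptive or not, needs order $1/(\lambda\epsilon^2)$ evaluations to estimate a domain mass $\lambda$ with relative error $\epsilon$, provided that $\lambda\epsilon^2\geq C2^{-m}$. This matches the cost of labeling independent draws by gradient ascent.
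\end{abstract}

\section{Introduction}

A posterior distribution with several modes is poorly described by its mean. Zhou (2011) proposed to report the probability mass of each domain of attraction together with conditional expectations on it, a summary called the domain-based representation (DR). The obvious way to compute a DR has two steps: draw a sample, and label each draw by gradient ascent. A domain of mass $\lambda$ then receives one draw in $1/\lambda$. The multi-domain (MD) sampler is designed to do better. It partitions the space by domain and by a ladder of density levels, and it learns weights that equalize the pieces, following Wang and Landau (2001). It moves between domains by a mixed jump, an independence proposal with one normal component per mode. Zhou established convergence and ergodicity, without a bound on the running time, and reported large gains on small domains.

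There are good reasons to expect this design to succeed on normal mixtures in high dimension. Tempering is exponentially slow on two normal components with unequal variances because the narrow one loses its mass when heated (Woodard, Schmidler and Huber 2009). Separate weights for the domains prevent that loss. Lower bounds that hide one of the modes (Ge, Lee and Risteski 2018) do not apply once the modes are known. Moreover, the mixed jump can reproduce a normal mixture almost exactly.

We show that the MD sampler is nevertheless exponentially slow on a family of two-component normal mixtures, even when it is given the modes and the ideal weights. The cause is the shape of a domain. Seen from the wide mode, the ellipsoid on which the narrow component dominates casts a shadow. A point in the shadow owes its density to the wide component, but its ascent path runs into the ellipsoid and ends at the narrow mode. At high density levels, almost all the volume of the narrow domain lies in the ellipsoid. At low levels almost all of it lies in the shadow, and the change is abrupt. The reweighted distribution therefore has three phases with different covariance shapes. A random walk cannot move between them, and each component of the mixed jump can reach only one.

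This barrier is present for every reweighting that depends on the domain and the density. It already arises when the two domains are equalized and no ladder is used. In that case we show that a third normal component, fitted to the shadow, gives a polynomial spectral gap.

These results concern the sampler with its parameters held fixed, and in particular its limiting kernel. To cover adaptation we prove a second lower bound, for a different family of bimodal targets, which applies to all algorithms. It shows that the worst-case cost of the two-step approach for estimating a domain mass cannot be improved by more than a constant factor, down to exponentially small masses.

Section~\ref{sec:def} gives the definitions. Section~\ref{sec:mix} treats normal mixtures and Section~\ref{sec:query} treats arbitrary algorithms. Related work and open questions are discussed in Section~\ref{sec:disc}, and the proofs are in the Appendix.

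\section{Domains and the multi-domain sampler}\label{sec:def}

Let $p$ be a smooth density on $\R^m$. All our targets have two modes, $\bnu_1$ and $\bnu_2$. The domain $D_k$ is the set of points from which the solution of $\dot\bx=\nabla p(\bx)$ converges to $\bnu_k$. Write $I(\bx)=k$ for $\bx\in D_k$ and $\lambda_k=\int_{D_k}p(\bx)d\bx$.

A ladder $\infty=H_0>H_1>\cdots>H_L=-\infty$ cuts the domains into subregions
\[
D_{kj}=\{\bx\in D_k: H_j\leq\log p(\bx)<H_{j-1}\}.
\]
We call $H_1,\ldots,H_{L-1}$ the rungs and discard subregions of zero volume. The choice $L=1$ is allowed.

\begin{definition}
A working density is a probability density of the form $\pi(\bx)=f(I(\bx),p(\bx))$. The ideal working density of a ladder is the average of the conditional densities $p(\cdot\mid D_{kj})$ over its subregions.
\end{definition}

The ideal working density is the one that the MD sampler tries to learn. The general form also covers imperfect weights and tempering within domains.

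\begin{definition}\label{def:kernel}
Fix a working density $\pi$ and positive definite matrices $\bV_1,\bV_2$. An MD kernel is a convex combination of $\pi$-reversible kernels. Each of them either stays at the current state $\bX$ or moves to a proposal $\bY$, and each uses only one of the following types of proposal.
\begin{itemize}
\item Local move: $\bY=\bX+\bxi$, where the conditional law of $\bxi$ given $\bX$ depends only on $I(\bX)$ and $p(\bX)$.
\item Mixed jump: choose $k\in\{1,2\}$, draw $\bxi\sim\dnorm(\bO,\bV_k)$, and set $\bY=\bnu_k+\zeta\bxi$, where $\zeta>0$ is a random scalar.
\end{itemize}
\end{definition}

With its weights and covariances held fixed, Zhou's sampler is an MD kernel. It takes $\zeta=1$, selects the mixed jump with probability $p_{mx}$, and accepts by the Metropolis--Hastings (MH) ratio. Its optional local move with a domain-specific covariance is also covered, and a random $\zeta$ allows multivariate $t$ jumps.

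For a stationary chain $(\bX^t)$, the spectral gap is the infimum of $\frac12E[h(\bX^1)-h(\bX^0)]^2$ over functions $h$ of unit variance.

\section{Mixtures of two normal distributions}\label{sec:mix}

\subsection{The target and its domains}

Let $d=m-1$, write $\bx=(y,\bz)\in\R\times\R^d$, and let $\bA=\mathrm{diag}(a_1,\ldots,a_d)$. Put
\[
U_1=y^2+|\bz|^2,\qquad U_2=a_0(y-1)^2+\bz^\tp\bA\bz-g,
\]
and define the target $p$ and the function $U$ by
\begin{equation}\label{eq:target}
p(\bx)\propto e^{-\beta U_1(\bx)/2}+e^{-\beta U_2(\bx)/2}=e^{-\beta U(\bx)/2}.
\end{equation}
The two means are $\sqrt\beta$ standard deviations of the first component apart. The weight of the second component relative to the first is $e^{\beta g/2}(a_0\det\bA)^{-1/2}$. We use two conditions, in which all parameters other than $a_1,\ldots,a_d$ are fixed as $m$ grows.
\begin{enumerate}
\item[(C1)] $a_0>1$, $0<g<a_0$, and $1<a_-\leq a_i\leq a_+$ for $i=1,\ldots,d$.
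\item[(C2)] For some $\alpha>0$ and $a'<a''$, at least $\alpha d$ of $a_1,\ldots,a_d$ are at most $a'$, and at least $\alpha d$ are at least $a''$.
\end{enumerate}
Under (C1), the second component is narrower and taller, and each component dominates at its own mean. Condition (C2) keeps the second component away from spherical.

In this section and its proofs, $c,C,C_0,\beta_0,m_0$ are positive constants that depend only on the fixed parameters. The values of $c$ and $C$ may change between occurrences. We always assume $\beta\geq\beta_0$ and $m\geq m_0$. The separation $\beta$ may depend on $m$ in any way.

Define
\[
y_*=1-\frac g{a_0},\qquad\theta=1+\frac g{y_*},\qquad\bB=\bI+\frac{\bA-\bI}{\theta},\qquad N(\bz)=\bz^\tp(\bA-\bI)\bz.
\]
Since $a_0-1+\theta=a_0/y_*$, the difference $Q=U_2-U_1$ can be written as
\begin{equation}\label{eq:Q}
Q=(a_0-1)y^2-2a_0y+a_0y_*+N=N-\theta y^2+\frac{a_0}{y_*}(y-y_*)^2.
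\end{equation}
Let $\calC_\tau=\{y>0,\ N<(\theta+\tau)y^2\}$. By \eqref{eq:Q}, the cone $\calC_0$ is tangent to the ellipsoid $\{Q\leq0\}$ along the plane $y=y_*$. The shadow is the part of this cone behind the ellipsoid. Write $\bom=\bz/|\bz|$ and $u_+=\max(u,0)$.

\begin{theorem}\label{thm:geometry}
Assume {\em(C1)}, and let $\eta=C_0\beta^{-1}\log\beta$.
\begin{enumerate}
\item[(a)] The density $p$ has exactly two modes. They lie on the axis $\bz=\bO$, within $Ce^{-c\beta}$ of the two means. With $u_k=U(\bnu_k)$, both $-u_1$ and $-g-u_2$ belong to $[0,Ce^{-c\beta}]$. The set $D_1\cup D_2$ has full measure, and
\begin{equation}\label{eq:domains}
\{Q\leq0\}\cup\big(\calC_{-\eta}\cap\{y\geq y_*\}\big)\ \subseteq\ D_2\ \subseteq\ \R^m\setminus D_1\ \subseteq\ \calC_\eta.
\end{equation}
\item[(b)] Let $G_k(u,\bom)$ be the density of the image of Lebesgue measure on $D_k$ under $(U,\bom)$, relative to $du$ and surface measure. Then $G_k$ is within a factor $\Lambda=Cd\,e^{Cd\eta}$ of $\bar G_k$, where
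\[
\bar G_1=(u-u_1)_+^{(d-1)/2},\qquad
\bar G_2=\frac{(u-u_2)_+^{(d-1)/2}}{(\bom^\tp\bA\bom)^{d/2}}+\frac{u_+^{(d-1)/2}}{(\bom^\tp\bB\bom)^{d/2}}.
\]
\end{enumerate}
\end{theorem}

The exponential rate of $\Lambda$ is as small as we wish when $\beta_0$ is large, and $\Lambda$ is polynomial in $m$ when $\beta\geq cm$.

Let $\AG(\bP)$ be the law of $\bxi/|\bxi|$ for $\bxi\sim\dnorm(\bO,\bP^{-1})$. This is the angular Gaussian law, whose density relative to the uniform law is $(\det\bP)^{1/2}(\bom^\tp\bP\bom)^{-d/2}$ (Tyler 1987). The conditional law of $\bom$ given $I=k$ and $U=u$ is the same under all working densities. By part (b), it is at most $\Lambda^2$ times $\AG(\bI)$ when $k=1$. When $k=2$, it is at most $\Lambda^2$ times the mixture of $\AG(\bA)$ and $\AG(\bB)$ with weights proportional to
\begin{equation}\label{eq:weights}
(u-u_2)_+^{(d-1)/2}(\det\bA)^{-1/2}\quad\mbox{and}\quad u_+^{(d-1)/2}(\det\bB)^{-1/2}.
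\end{equation}
Integrating against $e^{-\beta u/2}$ shows that $\lambda_2/\lambda_1$ is within a factor $2\Lambda^2$ of
\begin{equation}\label{eq:mass}
e^{\beta g/2}(\det\bA)^{-1/2}+(\det\bB)^{-1/2}.
\end{equation}
In \eqref{eq:weights} and \eqref{eq:mass} the second term comes from the shadow. The two terms balance near the level $u^*$ and at the separation $\beta^*$, respectively, where
\[
\frac{u^*+g}{u^*}=\left(\frac{\det\bA}{\det\bB}\right)^{1/d},\qquad\beta^*=\frac1g\log\frac{\det\bA}{\det\bB}.
\]
The diagonal entries of $\bA\bB^{-1}$ lie in $[1+c,\theta]$. Hence $u^*$ and $\beta^*/m$ lie between positive constants.

\subsection{Slow mixing}

Let $\bz'$ and $\bz''$ collect the coordinates of $\bz$ with $a_i\leq a'$ and $a_i\geq a''$, respectively. We distinguish the phases by the statistic $\Psi=\log(|\bz'|^2/|\bz''|^2)$. Under $\AG(\bI+s(\bA-\bI))$ it concentrates at
\[
\psi(s)=\log\sum_{a_i\leq a'}\frac1{1+s(a_i-1)}-\log\sum_{a_i\geq a''}\frac1{1+s(a_i-1)},
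\]
where the sums are over $i\geq1$. For $0\leq s\leq1$,
\[
\psi'(s)\geq\frac{a''-1}{1+s(a''-1)}-\frac{a'-1}{1+s(a'-1)}\geq\frac{a''-a'}{a'a''}.
\]
So there is a constant $\Delta>0$ such that $\psi(0)$, $\psi(1/\theta)$ and $\psi(1)$ are at least $5\Delta$ apart. Define the phases
\begin{gather*}
\calP_1=D_1\cap\{|\Psi-\psi(0)|\leq\Delta\},\qquad\calP_2=D_2\cap\{|\Psi-\psi(1)|\leq\Delta\},\\
\calP_3=D_2\cap\{|\Psi-\psi(1/\theta)|\leq\Delta\}.
\end{gather*}
They correspond to the wide component, the narrow component and the shadow.

\begin{theorem}\label{thm:barrier}
Assume {\em(C1)} and {\em(C2)}. Every working density gives $\calP_1\cup\calP_2\cup\calP_3$ mass at least $1-e^{-cm}$. For every MD kernel there is a phase $\calP$ such that the stationary chain satisfies
\[
P(\bX^0\in\calP,\,\bX^1\notin\calP)=P(\bX^0\notin\calP,\,\bX^1\in\calP)\leq e^{-cm}.
\]
\end{theorem}

The ideal weights give substantial mass to all three phases, so the isolated phase cannot be ignored. In the next statement, each rung is identified with the corresponding value of $U$.

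\begin{theorem}\label{thm:slow}
Assume {\em(C1)} and {\em(C2)}, and include a number $\gamma>0$ among the fixed parameters. There is a separation $\beta_m=\beta^*+O(\log m)$, independent of the ladder, with the following property. Suppose that either
\begin{enumerate}
\item[(i)] the ladder has at least $J\geq1$ rungs in each of $(u_2,u^*-\gamma]$ and $[u^*+\gamma,\infty)$, and $q=J/(3L)$; or
\item[(ii)] $\beta=\beta_m$, the ladder is arbitrary, and $q=1/(6L)$.
\end{enumerate}
Then every MD kernel for the ideal working density has spectral gap at most $2e^{-cm}/q$. With probability at least $q-ne^{-cm}$, a stationary run of $n$ steps never leaves the domain in which it starts.
\end{theorem}

On the last event, the sampler estimates the mass of the other domain as zero.

\begin{remark}
Case (i) includes components of equal weight. For example, take $a_0=4$ and $g=3$, and let half of the $a_i$ equal 14 and half equal 27. Then $\theta=13$, the entries of $\bB$ are 2 and 3, and $u^*=3/(\sqrt{63}-1)\approx0.43$. The ratio $|\bz'|^2/|\bz''|^2$ is close to $1$, $27/14$ and $3/2$ in the three phases. The weights are equal at $\beta\approx0.99m$, where typical draws from the narrow and the wide component have $U\approx-1.99$ and $U\approx1.01$. An evenly spaced ladder with many rungs, running from the global mode to the bulk of the wide component, satisfies (i) with $q$ bounded below by a constant. In case (ii), $\lambda_2$ is exponentially small by \eqref{eq:mass}.
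\end{remark}

\subsection{Comparison with other samplers}

The next theorem shows that the targets themselves are easy to sample. It also shows that, without a ladder, one additional jump component removes the barrier.

\begin{theorem}\label{thm:fast}
Assume {\em(C1)}.
\begin{enumerate}
\item[(a)] For the unweighted density $\pi=p$, there are $\bV_1,\bV_2$ for which Zhou's kernel has spectral gap at least $p_{mx}/3$.
\item[(b)] For fixed $\beta$, the random-walk Metropolis chain for $p$ with increments $\dnorm(\bO,(\beta m)^{-1}\bI)$ has spectral gap at least $c_\beta/m$, where $c_\beta>0$ does not depend on $m$.
\item[(c)] Let $\beta\geq\beta^*/2$, and let $\pi$ be the ideal working density for $L=1$. There is a mixture of three normal distributions for which the independence MH chain has spectral gap at least $m^{-C}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\beta=\beta_m$ and $L=1$. The only difference between Theorem~\ref{thm:fast}(a) and Theorem~\ref{thm:slow}(ii) is then that the two domains have been equalized. Thus domain partitioning alone changes the best attainable gap from a constant to $e^{-\Omega(m)}$.
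\end{remark}

\section{The cost of a small domain}\label{sec:query}

We now allow arbitrary randomized algorithms. The target is $p\propto e^{-\Phi}$. A query at $\bx$ returns $\Phi(\bx)$, all its derivatives at $\bx$, the entire ascent path from $\bx$, and $I(\bx)$. One iteration of the fully adaptive MD sampler, during or after burn-in, costs one query.

Fix a smooth nonincreasing function $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Fix also a smooth nonzero function $\varphi$ with values in $[0,1]$ and support in $(2,3)$. For a set $S\subseteq\{-1,1\}^d$ of marked orthants, define
\begin{align*}
\sigma_S(\bom)&=-1+2\cdot\bm1(\mathrm{sign}\,\bom\in S)\prod_{i=1}^d\big[1-\chi(d^2|\omega_i|)\big],\\
\Phi_S(y,\bz)&=\tfrac12|\bz|^2+10y^2-20\chi(|\bz|)(1-e^{-y^2})-d^{-6}\varphi(|\bz|)\,\sigma_S(\bom)\tanh y,
\end{align*}
and let $p_S\propto e^{-\Phi_S}$.

\begin{theorem}\label{thm:query}
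There are absolute constants $c,C>0$ such that the following hold for large $m$. Each $p_S$ is within a factor $C$ of one fixed normal density and satisfies $\|\nabla^2\Phi_S\|\leq C$. Its only modes are $\bnu_1=(-\sqrt{\log2},\bO)$ and $\bnu_2=(\sqrt{\log2},\bO)$.
\begin{enumerate}
\item[(a)] Let $0<\epsilon\leq1/100$ and $C2^{-m}\epsilon^{-2}\leq\lambda\leq1/4$. Suppose that an algorithm makes at most $n$ queries and achieves $|\hat\lambda_2/\lambda_2-1|\leq\epsilon$ with probability at least $3/4$, for every $S$ with $\lambda_2\in[\lambda/2,2\lambda]$. Then $n\geq c/(\lambda\epsilon^2)$. The two-step approach achieves this accuracy with $C/(\lambda\epsilon^2)$ queries.
\item[(b)] Let $S$ consist of one uniformly chosen orthant. The ideal working density of every ladder gives this orthant mass at least $1/(3L)$. An algorithm with $n$ queries outputs a point in it with probability at most $(n+1)2^{-d}$.
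\end{enumerate}
\end{theorem}

The targets $p_S$ have the same critical points, and their potentials agree near these points. Knowing the modes, the local curvature and the height of the saddle therefore does not help.

\section{Discussion}\label{sec:disc}

The closest earlier result is that of Woodard, Schmidler and Huber (2009), which concerns tempering with local moves. Theorem~\ref{thm:slow} allows known modes, global jumps and exact weights for each domain, and the competing phases that cause the difficulty lie in a single domain. First-order transitions are a known obstacle for tempering (Bhatnagar and Randall 2004), and hidden barriers are known to slow flat-histogram methods (Neuhaus and Hager 2003). We use the usual conductance argument of this literature. What is new is a transition produced by the partition into domains of attraction.

Several methods correct the weights of modes or jump between them without this partition (Tawn, Roberts and Rosenthal 2020; Pompe, Holmes and {\L}atuszy\'nski 2020); see {\L}atuszy\'nski, Moores and Stumpf-F\'etizon (2025) for a review. Theorem~\ref{thm:slow} makes no claim about them. For a fixed potential at low temperature, Menz and Schlichting (2014) proved good Poincar\'e inequalities on suitably adjusted domains of attraction. Our barrier belongs to the different regime in which the dimension grows.

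In other systems, most of the volume of a high-dimensional basin has been found to lie far from its attractor (Martiniani et al.\ 2016; Groisman 2026). Formula \eqref{eq:mass} quantifies this effect for normal mixtures. For fixed large $\beta$, the mass of the narrow domain exceeds the weight of its component by an exponential factor. The final step in the proof of Theorem~\ref{thm:query}(a) is the standard lower bound for estimating a small Bernoulli mean (Dagum et al.\ 2000). Our contribution there is its realization by smooth targets that are easy to sample.

Three questions remain open. We have not bounded the running time of the adaptive sampler on the mixtures \eqref{eq:target}, since Theorem~\ref{thm:slow} holds its parameters fixed. Theorem~\ref{thm:geometry} includes a spherical narrow component, but our mixing bound needs (C2). Finally, all our targets are Euclidean, and we do not know whether a similar barrier occurs for posterior distributions over Bayesian networks.

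\section*{Appendix: Theoretical analysis}

We write $f\asymp h$ when $f/h$ lies between positive constants.

\begin{proof}[Proof of Theorem~\ref{thm:geometry}(a)]
Let $\rho=(1+e^{\beta Q/2})^{-1}$. After a change of time, ascent paths solve $\dot\bx=-\frac12\nabla U=-\bx-\frac12\rho\nabla Q$, that is,
\begin{equation}\label{eq:flow}
\dot y=-y+\rho\,[a_0-(a_0-1)y],\qquad\dot\bz=-\bz-\rho(\bA-\bI)\bz.
\end{equation}

{\em Critical points.}
Let $\calE_k=\{U_k\leq2u_0\}$. Since $U_2(\bO)=a_0-g>0$, we can fix $u_0\in(0,y_*)$ so small that $Q\geq c$ on $\calE_1$ and $Q\leq-c$ on $\calE_2$. These sets have bounded diameter. On $\calE_k$, the function $U-U_k$ and its first two derivatives are therefore $O(e^{-c\beta})$. It follows that $\calE_k$ is forward invariant and that $U$ is strongly convex there, with bounded Hessian. So $\calE_k$ contains a single critical point $\bnu_k$, which is a mode and attracts all of $\calE_k$. The estimates for $\bnu_k$ and $u_k$ follow, using $U\leq U_k$.

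By \eqref{eq:flow}, every critical point has $\bz=\bO$, $0<y<1$ and
\[
F(y)=\log\frac{y}{a_0(1-y)}+\frac\beta2Q(y,\bO)=0.
\]
The equation $F'(y)=0$ reads $y(1-y)[a_0-(a_0-1)y]=1/\beta$. Its left side is strictly log-concave on $(0,1)$, so it has at most two solutions. Along the axis, $p$ has a minimum between the modes. By Rolle's theorem, $F$ thus has exactly three zeros, all simple. The third critical point is a nondegenerate saddle, whose stable manifold is a null set. Since $U$ is proper, every path converges to a critical point. Hence $D_1\cup D_2$ has full measure.

{\em The ellipsoid.}
We have $\nabla U=\frac12(\nabla U_1+\nabla U_2)+(\rho-\frac12)\nabla Q$, $|\nabla U_1|^2=4U_1$ and $|\nabla U_2|^2\geq4(U_2+g)$. Where $Q\leq0$ we have $\rho\geq\frac12$, and so
\[
\dot Q=-\tfrac14\big(|\nabla U_2|^2-|\nabla U_1|^2\big)-\tfrac12(\rho-\tfrac12)|\nabla Q|^2\leq-(Q+g).
\]
A path that starts in $\{Q\leq0\}$ stays there and converges to a critical point with $Q\leq-g$. At that point $1-\rho\leq e^{-\beta g/2}$, so the point is within $O(e^{-c\beta})$ of $(1,\bO)$ and equals $\bnu_2$.

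{\em The inner cone.}
Start in $\calC_{-\eta}\cap\{y\geq y_*\}$, and let $s=N/y^2$. If $\bz=\bO$, then $s$ stays zero. Otherwise, while $y>0$,
\[
\frac d{dt}\log s=-2\rho\left[\frac{|(\bA-\bI)\bz|^2}{N}+\frac{a_0}y-(a_0-1)\right].
\]
This derivative is at most $C\rho$, and it is negative for $y\leq y^\circ=a_0/(a_0-1)$. For $y>y^\circ$ we have $\dot y\leq-y$. If in addition $s\geq\theta-\eta$, then \eqref{eq:Q} gives $Q\geq cy^2$, because $y^\circ>1>y_*$. The total increase of $\log s$ at times when $s\geq\theta-\eta$ is thus at most
\[
C\int_{y^\circ}^\infty e^{-c\beta y^2}\,\frac{dy}y=O(e^{-c\beta}).
\]
Hence $s<\theta$ as long as $y>0$. If the path meets $y=y_*$, then $Q\leq0$ there by \eqref{eq:Q}. If not, it converges to a point $(y,\bO)$ with $y_*\leq y<1$. There $Q<0$, since $Q(\cdot,\bO)$ is convex and negative at $y_*$ and at $1$. In both cases the path enters $\{Q\leq0\}$.

{\em The outer cone.}
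Outside $\calC_{\eta/2}$ we have $Q\geq c\eta(1+|\bx|^2)$, with $c$ independent of $C_0$ as long as $\eta\leq1$. For $y\leq0$ this follows from the first form of \eqref{eq:Q}. For $y>0$ it follows from the second, because $N-\theta y^2\geq c\eta|\bx|^2$. Choose $C_0\geq2$ so large that $\rho\leq\beta^{-2}e^{-|\bx|^2}$ on this set.

While a path is outside $\calC_{\eta/2}\cup\calE_1$, it satisfies $\dot\bx=-\bx+O(\beta^{-2}e^{-|\bx|^2}|\bx|)$. Its norm decreases at rate at least $|\bx|/2$, and its direction $\bx/|\bx|$ moves a total distance $O(\beta^{-2})$. On the unit sphere, the Lipschitz function $\sqrt N-y\sqrt{\theta+\eta}$ is nonnegative outside $\calC_\eta$ and at most $-c\eta$ on $\calC_{\eta/2}$. A path that starts outside $\calC_\eta$ therefore reaches $\calE_1$ before it can enter $\calC_{\eta/2}$. This proves \eqref{eq:domains}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}(b)]
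Fix $\bom$, write $\bz=r\bom$, and put $a=\bom^\tp\bA\bom$ and $b=\bom^\tp\bB\bom=1+(a-1)/\theta$. We have
\begin{equation}\label{eq:soft}
\frac{\partial U}{\partial(r^2)}=1+\rho(a-1)\in[1,a_+],\qquad0\leq\min(U_1,U_2)-U\leq\eta.
\end{equation}
For each $y$ with $U(y,\bO)<u$ there is thus a unique $r=r(y)>0$ with $U(y,r\bom)=u$. Polar coordinates give
\begin{equation}\label{eq:polar}
G_k(u,\bom)\asymp\int r(y)^{d-2}\,\bm1\big((y,r(y)\bom)\in D_k\big)\,dy.
\end{equation}

{\em Levels $u\leq u_0$.}
The set $\{U\leq u\}$ is contained in the disjoint union of $\calE_1\subseteq D_1$ and $\calE_2\subseteq D_2$. The segment from $(y,\bO)$ to $(y,r\bom)$ lies in one of them. By \eqref{eq:soft},
\[
r^2=e^{O(\eta)}[u-U(y,\bO)]\ \mbox{ in }\calE_1,\qquad r^2=e^{O(\eta)}[u-U(y,\bO)]/a\ \mbox{ in }\calE_2.
\]
On the axis in $\calE_k$, the difference $U-u_k$ is comparable to the squared distance from $\bnu_k$. The integral of $[u-U(y,\bO)]_+^{(d-2)/2}$ over this interval therefore lies between $cd^{-1/2}$ and $C$ times $(u-u_k)_+^{(d-1)/2}$. This gives $\bar G_1$ and the first term of $\bar G_2$. The second term is at most $C$ times the first, since $a/b\leq\theta\leq(u+g)/u$ for $0<u\leq y_*$.

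{\em Levels $u>u_0$: upper bound.}
Put
\[
\bar r_1^2=u,\qquad\bar r_2^2=\max\{(u+g)/a,\ u/b\}.
\]
Then $\bar r_k^2\asymp u$, and $\bar G_k$ is within a factor $Ce^{Cd\eta}$ of $\sqrt u\,\bar r_k^{d-2}$. On the level set we have $|y|\leq C\sqrt u$, so it suffices to show that $r\leq e^{C\eta}\bar r_k$ in $D_k$. We use \eqref{eq:domains} and \eqref{eq:soft}. In $D_1$ we have $Q>0$, so $r^2\leq u+\eta$. At a point of $D_2$ with $Q\leq0$ we have $ar^2\leq u+g+\eta$. At a point of $D_2$ with $Q>0$ we have $y^2+r^2\leq u+\eta$ and $(a-1)r^2\leq(\theta+\eta)y^2$, which give $r^2\leq e^{C\eta}u/b$.

{\em Levels $u>u_0$: lower bound.}
Let $\delta=C_1\eta+1/d$ with $C_1$ a large constant. We exhibit an interval of values of $y$, of length at least $c\delta\sqrt u$, on which $(y,r\bom)\in D_k$ and $r\geq(1-C\delta)\bar r_k$. By \eqref{eq:polar}, this completes the proof. Recall that $U_1,U_2\geq u$ on the level set.

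For $k=1$, take $-\delta\sqrt u\leq y\leq0$. These points are in $D_1$ and have $r^2\geq(1-\delta^2)u$.

For $k=2$, the identity $a-b=(a-1)g/(g+y_*)$ gives
\begin{equation}\label{eq:switch}
\frac{u+g}a\geq\frac ub\iff(a-1)\frac{u+g}a\leq g+y_*\iff(a-1)\frac ub\leq g+y_*.
\end{equation}
Suppose first that these inequalities hold. Then $u\leq C$ and
\[
Q(1,\bar r_2\bom)=-1-g+(a-1)\bar r_2^2\leq y_*-1<0.
\]
Take $|y-1|\leq\delta$ and $\tilde r^2=\bar r_2^2+\eta$. Then $U(y,\bO)<u$. At $(y,\tilde r\bom)$ we still have $Q<0$, and hence $U\geq U_2-\eta\geq u$. Therefore $r\leq\tilde r$ and $Q(y,r\bom)<0$, so the point is in $D_2$. Also $ar^2\geq u+g-a_0\delta^2$, as required.

Suppose next that the inequalities \eqref{eq:switch} fail, so that $\bar r_2^2=u/b$. Define $\bar y>0$ by
\[
\bar y^2=u-\bar r_2^2=(a-1)\bar r_2^2/\theta>(g+y_*)/\theta=y_*.
\]
Then $\bar y>y_*$ and $\bar y\asymp\sqrt u$. Take $1+2\delta\leq y/\bar y\leq1+3\delta$ and $\tilde r=(1+\delta)\bar r_2$. We have $U(y,\bO)\leq y^2<u$. At $(y,\tilde r\bom)$, both $U_1$ and $U_2$ are at least $(1+\delta)^2u$, where the bound on $U_2$ uses $a\bar r_2^2\geq u+g$. Hence $U\geq u$ there, and $r\leq\tilde r$. It follows that
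\[
\frac{(a-1)r^2}{y^2}\leq\theta\left(\frac{1+\delta}{1+2\delta}\right)^2<\theta-\eta,
\]
so the point is in $D_2$ by \eqref{eq:domains}. Finally, $r^2\geq u-y^2\geq(1-C\delta)\bar r_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
We use Bernstein's inequality in the following form. For at most $d$ independent standard normal variables $Z_i$, weights $0\leq v_i\leq v$, and $0<t\leq1$,
\begin{equation}\label{eq:bern}
P\Big(\Big|\sum v_i(Z_i^2-1)\Big|>tvd\Big)\leq2e^{-t^2d/8}.
\end{equation}
Put $C_2=4a_+/\alpha$, and fix $\varepsilon\in(0,\alpha)$ so small that $3C_2\varepsilon<1$ and $2|\log(1-3C_2\varepsilon)|\leq\Delta$.

{\em Typical states.}
Let $\bxi\sim\dnorm(\bO,[\bI+s(\bA-\bI)]^{-1})$ with $s\in\{0,1/\theta,1\}$. Its coordinates have variances in $[1/a_+,1]$. Let $\Pi$ be any fixed orthogonal projection of rank at most $\varepsilon d$ in the space of $\bz'$. By \eqref{eq:bern}, with probability at least $1-Ce^{-c_0d}$,
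\[
|\Psi(\bxi)-\psi(s)|\leq\Delta,\qquad|\Pi\bxi'|^2\leq2\varepsilon d,\qquad|\bxi'|^2\geq\alpha d/(2a_+).
\]
Here $c_0>0$ does not depend on $\beta$ or $\Pi$. The last two inequalities imply $|\Pi\bxi'|^2\leq C_2\varepsilon|\bxi'|^2$. This event and the first one depend only on the direction of $\bxi$.

Choose $\beta_0$ and $m_0$ so that $\Lambda^2\leq e^{c_0d/2}$, and apply the comparison of conditional laws stated after Theorem~\ref{thm:geometry}. Under any working density, conditionally on $(I,U)$, the state lies in one of the three phases with probability at least $1-e^{-cd}$. With the same bound on the probability, for each fixed $\Pi$,
\begin{equation}\label{eq:spread}
|\Pi\bz'|^2\leq C_2\varepsilon|\bz'|^2.
\end{equation}
The same statement holds for $\bz''$.

{\em Local moves.}
Consider one stationary step of a local kernel. Given $(I,U)$ at $\bX^0$, the increment $\bxi$ is independent of $\bX^0$. Apply \eqref{eq:spread} to the projection onto the line spanned by $\bxi'$. With probability at least $1-e^{-cd}$,
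\[
|\bz'+\bxi'|^2\geq|\bz'-\Pi\bz'|^2\geq(1-C_2\varepsilon)|\bz'|^2.
\]
So, whether or not the move is accepted, $|\bz'|^2$ at $\bX^1$ is at least $1-C_2\varepsilon$ times its value at $\bX^0$. By reversibility, the same bound holds with the two states exchanged, with the same probability. Treating $\bz''$ likewise, we obtain $|\Psi(\bX^1)-\Psi(\bX^0)|\leq\Delta$ outside an event of probability $Ce^{-cd}$. The values of $\Psi$ in different phases are at least $3\Delta$ apart. Hence a local step enters any given phase from outside with probability at most $Ce^{-cd}$.

{\em Mixed jumps.}
Fix $k$. Since $\bnu_k$ is on the axis, the $\bz$-part of the proposal $\bY$ is a positive multiple of the $\bz$-part of $\bxi\sim\dnorm(\bO,\bV_k)$. Let $v_1\geq v_2\geq\cdots$ be the eigenvalues of the covariance matrix of $\bxi'$. Put $j=\lfloor\varepsilon d\rfloor$ and $\tau'=\sum_{i>j}v_i$, and let $\Pi'$ be the projection onto the first $j$ eigenvectors. Define $\tau''$ and $\Pi''$ in the same way from $\bxi''$. Let $\calT_k$ be the set of states that satisfy \eqref{eq:spread} for both $\Pi'$ and $\Pi''$. Then $\pi(\calT_k)\geq1-2e^{-cd}$.

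By \eqref{eq:bern}, with probability at least $1-Ce^{-cd}$,
\[
|\Pi'\bxi'|^2\geq\varepsilon v_jd/2,\qquad\big||\bxi'-\Pi'\bxi'|^2-\tau'\big|\leq\varepsilon v_jd.
\]
If in addition $\bY\in\calT_k$, then
\[
\big||\bxi'|^2-\tau'\big|\leq3|\Pi'\bxi'|^2\leq3C_2\varepsilon|\bxi'|^2.
\]
The same argument applies to $\bxi''$. With $\ell_k=\log(\tau'/\tau'')$, we conclude that
\[
P\big(\bY\in\calT_k,\ |\Psi(\bY)-\ell_k|>\Delta\big)\leq Ce^{-cd}.
\]

The interval $[\ell_k-\Delta,\ell_k+\Delta]$ meets the range of $\Psi$ on at most one phase. There are two values of $k$ and three phases, so some phase $\calP$ is missed by both intervals. A mixed jump proposes a point of $\calP\cap\calT_1\cap\calT_2$ with probability at most $Ce^{-cd}$. By stationarity, $\bX^1\notin\calT_1\cap\calT_2$ with probability at most $Ce^{-cd}$. Together with the bound for local moves, this bounds the probability of entering $\calP$. The probability of leaving is the same by stationarity.
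\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
It suffices to show that each phase has mass at least $q$. Indeed, the phase $\calP$ of Theorem~\ref{thm:barrier} then satisfies $\pi(\calP)[1-\pi(\calP)]\geq q/2$, and its indicator gives the bound on the gap. A union bound shows that the chain stays in $\calP$ for $n$ steps with probability at least $q-ne^{-cm}$, and $\calP$ is contained in one domain.

Each subregion has ideal mass at least $1/(2L)$. By the previous proof, the conditional probability of $\calP_1$ in any subregion of $D_1$ is $1-o(1)$, uniformly as $m\to\infty$.

{\em Case (i).}
The ratio of the second weight in \eqref{eq:weights} to the first is
\[
\left(\frac{u_+}{u-u_2}\right)^{(d-1)/2}\left(\frac{u^*+g}{u^*}\right)^{d/2}.
\]
For large $\beta_0$, this is at most $e^{-c_1d}$ when $u_2<u\leq u^*-\gamma$ and at least $e^{c_1d}$ when $u\geq u^*+\gamma$. Here $c_1>0$ depends on $\gamma$ but not on $\beta$. Enlarge $\beta_0$ so that $\Lambda^2\leq e^{c_1d/2}$. Given $I=2$ and $U=u$, the phase is then $\calP_2$ with probability $1-o(1)$ in the first range, and $\calP_3$ with probability $1-o(1)$ in the second. Each range contains at least $J$ subregions of $D_2$, and the second contains at least $J$ subregions of $D_1$. Every phase thus has mass at least $J/(3L)$.

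{\em Case (ii).}
Under $p(\cdot\mid D_2)$, the law of $\bom$ is at most $C\Lambda^2$ times the mixture of $\AG(\bA)$ and $\AG(\bB)$ whose weights are proportional to the terms of \eqref{eq:mass}. The ratio of these terms is $e^{(\beta-\beta^*)g/2}$. For $\beta\geq\beta^*/2$ we have $\Lambda\leq m^C$. So for a large constant $C_3$, the probability $p(\calP_2\mid D_2)$ is $o(1)$ at $\beta=\beta^*-C_3\log m$ and $1-o(1)$ at $\beta=\beta^*+C_3\log m$.

This probability is continuous in $\beta$. To see this, note that a path from a point of $D_k$ enters the interior of $\calE_k$ in finite time, and that $\calE_k$ does not depend on $\beta$. The point therefore remains in $D_k$ under small changes of $\beta$. Since $D_1\cup D_2$ has full measure, dominated convergence applies.

Choose $\beta_m$ with $p(\calP_2\mid D_2)=1/2$. Then $p(\calP_3\mid D_2)\geq1/3$. For any ladder and $i=2,3$,
\begin{equation}\label{eq:anyladder}
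\pi(\calP_i)\geq\frac1{2L}\sum_jp(\calP_i\mid D_{2j})\geq\frac{p(\calP_i\mid D_2)}{2L}\geq\frac1{6L}.
\end{equation}
The same bound holds for $\calP_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Suppose that an independence proposal has density $h$ and that $\pi\leq Mh$. The density of accepted MH moves from any state is then at least $\pi/M$, so the gap is at least $1/M$ (Mengersen and Tweedie 1996).

(a) Let $\bV_k$ be the covariance matrix of the $k$th component with its first diagonal entry doubled. The mode $\bnu_k$ differs from the mean only in the first coordinate, by $O(e^{-c\beta})$. The density of the component is therefore at most $3/2$ times that of $\dnorm(\bnu_k,\bV_k)$. Hence $p$ is at most three times the density of the mixed jump.

(b) Theorem 1 of Andrieu et al.\ (2024) implies that random-walk Metropolis for $\dnorm(\bO,\bI)$ in $\R^m$, with increments $\dnorm(\bO,m^{-1}\bI)$, has gap at least $c/m$ for an absolute constant $c$. The function $e^{-\beta(U-U_1)/2}=1+e^{-\beta Q/2}$ lies between 1 and a constant that depends on $\beta$ but not on $m$. Multiplying the target by such a function changes the variance and the Metropolis Dirichlet form by bounded factors. Rescaling gives the claim.

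(c) Let $Z_0=(2\pi/\beta)^{m/2}$, with $\pi$ here the circle constant, and let $Z_k=\int_{D_k}e^{-\beta U/2}d\bx$. By \eqref{eq:domains}, $Z_1\geq Z_0/2$ and $e^{-\beta U/2}\leq2e^{-\beta U_1/2}$ on $D_1$. On $D_2\subseteq\calC_\eta$ we have $U_1\geq U_3$, where
\[
U_3=\frac{y^2}d+\bz^\tp\tilde\bB\bz,\qquad\tilde\bB=\bI+\frac{1-1/d}{\theta+\eta}(\bA-\bI).
\]
Thus $e^{-\beta U/2}\leq e^{-\beta U_2/2}+e^{-\beta U_3/2}$ on $D_2$. The integrals of these two terms over $\R^m$ are
\[
Z_0e^{\beta g/2}(a_0\det\bA)^{-1/2}\quad\mbox{and}\quad Z_0\sqrt d\,(\det\tilde\bB)^{-1/2}\leq C\Lambda Z_0(\det\bB)^{-1/2}.
\]
By \eqref{eq:mass}, both are at most $C\Lambda^3Z_2$. The ideal working density equals $e^{-\beta U/2}/(2Z_k)$ on $D_k$. It is therefore at most $C\Lambda^3\leq m^C$ times the equal mixture of the normal densities proportional to $e^{-\beta U_i/2}$, $i=1,2,3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
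{\em Regularity.}
The product in $\sigma_S$ vanishes near the walls of the orthants, so $\Phi_S$ is smooth. On the shell $2\leq|\bz|\leq3$, the gradient of $\sigma_S(\bz/|\bz|)$ has norm $O(d^{5/2})$ and its Hessian has norm $O(d^5)$. This bounds $\nabla^2\Phi_S$. The last two terms of $\Phi_S$ are bounded, which gives the comparison with a normal density.

The derivative of $\Phi_S$ in $|\bz|$ is at least $|\bz|/2$, so all critical points lie on the axis. There $\partial_y\Phi_S=20y(1-2e^{-y^2})$, which gives the two modes and a saddle at the origin. In the forward invariant set $|\bz|\leq2$, the function $\Phi_S$ is even in $y$. A point of this set is in $D_2$ if $y>0$ and in $D_1$ if $y<0$.

The direction $\bom$ does not change along a path where $\sigma_S$ is locally constant. In particular, paths do not cross the walls. The answer to a query thus depends only on whether the orthant of the queried point is marked. A query on a wall reveals nothing about $S$.

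{\em Domain masses.}
Under $p_S$, conditionally on any orthant, we have $|y|\leq d$ and $|\bz|\geq\sqrt d/10$ with probability $1-O(6^{-d})$. This follows from the normal comparison and the bound $P(\chi^2_d\leq d/100)\leq(e/100)^{d/2}$ for a chi-squared variable. For $|\bz|\geq3$ the flow is $\dot y=-20y$, $\dot\bz=-\bz$. A path from such a point therefore reaches $|\bz|=3$ with $|y|\leq d(30/\sqrt d)^{20}=O(d^{-9})$.

In an unmarked orthant, $\sigma_S=-1$. In a marked orthant, $\sigma_S=1$ near $\bom$ whenever $\min_i|\omega_i|>2d^{-2}$, an event of conditional probability $1-O(d^{-1/2})$. In either situation the path crosses the shell with $\bom$ fixed, with radial speed between 1 and 4, and with
\[
\dot y=-20y+d^{-6}\sigma_S\,\varphi(|\bz|)/\cosh^2y.
\]
By variation of constants, it reaches $|\bz|=2$ with $\sigma_Sy\geq cd^{-6}-O(d^{-9})>0$.

Let $M_0$ and $M_1$ be the integrals of $e^{-\Phi_S}$ over an unmarked and a marked orthant, and let $T_0$ and $T_1$ be the parts of these integrals that lie in $D_2$. By symmetry, these numbers depend on neither the orthant nor $S$. We have $M_1/M_0=1+O(d^{-6})$, and we have shown that $T_1/M_1=1-o(1)$ and $T_0/M_0=O(6^{-d})$. If $f=|S|/2^d$, then
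\[
\lambda_2=\frac{(1-f)T_0+fT_1}{(1-f)M_0+fM_1}.
\]
Uniformly for $2^{-d}\leq f\leq1$, it follows that
\begin{equation}\label{eq:elastic}
\lambda_2=(1+o(1))f,\qquad\frac{\partial\log\lambda_2}{\partial\log f}=1+o(1).
\end{equation}

{\em Part (a).}
Mark the orthants independently, with probability $\lambda$ under one hypothesis and $(1+6\epsilon)\lambda$ under the other. Since $2^d\lambda\epsilon^2$ is large, Chebyshev's inequality puts $f$ within a factor $1\pm\epsilon$ of its mean with probability at least $0.99$. On these events, \eqref{eq:elastic} shows that $\lambda_2\in[\lambda/2,2\lambda]$, and that its values under the two hypotheses differ by a factor of at least $1+3\epsilon>(1+\epsilon)/(1-\epsilon)$. The algorithm therefore identifies the hypothesis with probability at least $0.74$.

Each query reveals at most one new mark. By the chain rule, the Kullback--Leibler divergence between the laws of the two transcripts is at most
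\[
n\,\frac{(6\epsilon\lambda)^2}{\lambda(1-\lambda)}\leq48n\lambda\epsilon^2.
\]
Pinsker's inequality now gives $n\geq c/(\lambda\epsilon^2)$.

For the upper bound, rejection sampling from the fixed normal density accepts with probability at least $c$. So $C/(\lambda\epsilon^2)$ queries yield, with probability at least $0.99$, at least $100/(\lambda\epsilon^2)$ independent labeled draws. Chebyshev's inequality gives the stated accuracy for the fraction of them in $D_2$.

{\em Part (b).}
Given $D_2$, the marked orthant has probability $T_1/[T_1+(2^d-1)T_0]=1-O(3^{-d})$. The argument of \eqref{eq:anyladder} gives its ideal mass. Now fix the random choices of the algorithm and run it with $S=\emptyset$. Its queries and its output meet at most $n+1$ orthants. Unless the marked orthant is one of them, the actual run is identical and its output misses that orthant.
\end{proof}

\begin{thebibliography}{99}

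\bibitem{ALPW} Andrieu, C., Lee, A., Power, S., and Wang, A.Q. (2024), ``Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles,'' {\it Annals of Applied Probability}, 34, 4022--4071.

\bibitem{BR} Bhatnagar, N. and Randall, D. (2004), ``Torpid mixing of simulated tempering on the Potts model,'' in {\it Proceedings of the 15th ACM--SIAM Symposium on Discrete Algorithms}, pp.\ 478--487.

\bibitem{DKLR} Dagum, P., Karp, R., Luby, M., and Ross, S. (2000), ``An optimal algorithm for Monte Carlo estimation,'' {\it SIAM Journal on Computing}, 29, 1484--1496.

\bibitem{GLR} Ge, R., Lee, H., and Risteski, A. (2018), ``Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition,'' arXiv:1812.00793.

\bibitem{Gro} Groisman, P. (2026), ``The tentacles landscape: geometric properties of high-dimensional basins of attraction,'' arXiv:2604.20541.

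\bibitem{LMS} {\L}atuszy\'nski, K., Moores, M.T., and Stumpf-F\'etizon, T. (2025), ``MCMC for multi-modal distributions,'' arXiv:2501.05908.

\bibitem{Mar} Martiniani, S., Schrenk, K.J., Stevenson, J.D., Wales, D.J., and Frenkel, D. (2016), ``Structural analysis of high-dimensional basins of attraction,'' {\it Physical Review E}, 94, 031301.

\bibitem{MT} Mengersen, K.L. and Tweedie, R.L. (1996), ``Rates of convergence of the Hastings and Metropolis algorithms,'' {\it Annals of Statistics}, 24, 101--121.

\bibitem{MS} Menz, G. and Schlichting, A. (2014), ``Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape,'' {\it Annals of Probability}, 42, 1809--1884.

\bibitem{NH} Neuhaus, T. and Hager, J.S. (2003), ``2D crystal shapes, droplet condensation, and exponential slowing down in simulations of first-order phase transitions,'' {\it Journal of Statistical Physics}, 113, 47--83.

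\bibitem{PHL} Pompe, E., Holmes, C., and {\L}atuszy\'nski, K. (2020), ``A framework for adaptive MCMC targeting multimodal distributions,'' {\it Annals of Statistics}, 48, 2930--2952.

\bibitem{TRR} Tawn, N.G., Roberts, G.O., and Rosenthal, J.S. (2020), ``Weight-preserving simulated tempering,'' {\it Statistics and Computing}, 30, 27--41.

\bibitem{Tyl} Tyler, D.E. (1987), ``Statistical analysis for the angular central Gaussian distribution on the sphere,'' {\it Biometrika}, 74, 579--589.

\bibitem{WL} Wang, F. and Landau, D.P. (2001), ``Efficient, multiple-range random walk algorithm to calculate the density of states,'' {\it Physical Review Letters}, 86, 2050--2053.

\bibitem{WSH} Woodard, D.B., Schmidler, S.C., and Huber, M. (2009), ``Sufficient conditions for torpid mixing of parallel and simulated tempering,'' {\it Electronic Journal of Probability}, 14, 780--804.

\bibitem{Zhou} Zhou, Q. (2011), ``Multi-domain sampling with applications to structural inference of Bayesian networks,'' {\it Journal of the American Statistical Association}, 106, 1317--1330; arXiv:1110.3392.

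\end{thebibliography}
\end{document}
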